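\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\mus}{\mu^\star}
\newcommand{\ths}{\theta^\star}
\newcommand{\Rs}{R_T^\star}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\alg}{\textup{kl-UCB}$^{++}$}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The minimax price of not knowing the best mean in stochastic bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one bandit strategy can attain, for every value of the best mean, the minimax regret of a player who is told this value.
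We construct a one-dimensional exponential family in which every strategy loses a factor of order $\log(T/K)$, for all numbers of arms $K$ and all horizons $T$.
This is the worst case: the \alg{} algorithm of M\'enard and Garivier loses at most this factor in every exponential family.
When the rewards are bounded from below and all means are allowed, it loses only a numerical constant.
\end{abstract}

\section{Introduction}
The two classical ways of assessing a bandit strategy disagree on the value of knowing the best mean $\mus$. In a fixed problem, this knowledge matters: the logarithmic lower bound of \citet{LR85} no longer applies, and bounded regret becomes possible (see \citealp{LR84,BPR13,GMS19}). In the worst case, it seems useless: the lower bound of order $\sqrt{KT}$ of \citet{ACFS02} is proved on problems that share the same best mean, and the MOSS strategy of \citet{AB09} matches it without knowing $\mus$.

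For exponential families with variance at most $V$, \citet{MG17} proved that their \alg{} algorithm attains the Lai--Robbins bound and has regret at most $76\sqrt{VKT}+(\mu^+-\mu^-)K$ when the means lie in $[\mu^-,\mu^+]$. Similar pairs of guarantees have since been obtained by \citet{Lat18}, \citet{GHMS22} and \citet{JXXA22}. Such worst-case bounds reflect the hardest region of the family, which may be far from the problem at hand.

The works closest to ours therefore seek worst-case bounds that depend on $\mus$. For rewards in $[0,1]$, \citet{QJZ23} obtained a regret of order $\sqrt{\mus(1-\mus)KT\log K}+K\log T$ with Maillard sampling, and a bound with leading term $\sqrt{\mus(1-\mus)K^3T\log T}$ for \alg{}. For exponential families with a Lipschitz variance function $V(\cdot)$, \citet{QJZ25} reached $\sqrt{V(\mus)KT}$ up to logarithmic factors. No bound of this kind can be smaller than the minimax regret $\Rs(\mus)$ of a player who knows $\mus$. We are not aware of a result that determines how closely this limit can be approached in general exponential families.

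\paragraph{Contributions.}
We show that the limit cannot always be reached, and we find the order of the largest possible loss. Our main result is an explicit exponential family, with means in $(0,1)$, in which the regret of any strategy exceeds $\Rs(\mus)$ by a factor of order $\log(T/K)$ on some problem. We then prove that \alg{} never loses more than this, with no assumption on the variance. Finally, we show that its loss is controlled by the variance at the bottom of the range of means. For the full mean range of any family of nonnegative rewards, the loss is a numerical constant. All three results rest on a formula for $\Rs(\mus)$, valid up to numerical constants in every family.

In the example, an arm can be poor because of a loss so rare that it is hardly ever observed. Such an arm must be recognized from a faint signal in its ordinary rewards. A player who knows $\mus$ can leave it after a constant amount of evidence. A player who does not must also rule out that it is slightly better than the current leader. This takes $\log(T/K)$ times more draws, and each of them is charged for the hidden loss.

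Several ideas are borrowed. Logarithmic costs of adaptation go back to \citet{Lep90} and \citet{BL96} in estimation, and \citet{HS23} study another cost of adaptation in bandits, for an unknown range. Our change of measure is of Lai--Robbins type. The formula for $\Rs$ is a Hellinger modulus in the spirit of \citet{DL91}. It is attained by repeated sequential tests, as in quickest search \citep{LPXG11}, and its proof uses a case of the variation-diminishing property \citep{Kar68}. The analysis of \alg{} starts from the decomposition and the peeling argument of \citet{MG17}.

Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:results} states the four theorems. They are proved in Sections~\ref{sec:p1} to~\ref{sec:p4}, with two lemmas left to Appendix~\ref{app}. Section~\ref{sec:conclusion} lists some open questions.

\section{Notation and Setting}\label{sec:setting}
\paragraph{Exponential families.}
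Let $\rho$ be a measure on $\R$ that is not a point mass, and let
\[
\frac{\d\nu_\theta}{\d\rho}(x)=e^{\theta x-b(\theta)},\qquad b(\theta)=\log\int e^{\theta x}\,\d\rho(x)\,.
\]
The parameter ranges over the interior $\Theta$ of $\{b<\infty\}$, assumed non-empty. The mean $b'$ is an increasing bijection from $\Theta$ onto an open interval $I$. We write $\theta(\mu)$ for its inverse and $V(\mu)=b''(\theta(\mu))$ for the variance. For the laws $\nu,\nu'$ with means $\mu,\mu'$, set
\[
\kl(\mu,\mu')=\KL(\nu,\nu')=\int_{\theta(\mu)}^{\theta(\mu')}\big(b'(v)-\mu\big)\d v\,,\qquad H^2(\mu,\mu')=1-\int\sqrt{\d\nu\,\d\nu'}\,.
\]
Recall that $H$ is a distance, that $H\leq 1$ and that $\kl\geq 2H^2$. As an empirical mean may fall outside $I$, we define for $x\in\R$ and $\mu\in I$
\begin{equation}\label{eq:klplus}
\kl_+(x,\mu)=\int_{v\in\Theta,\ v\leq\theta(\mu)}\big(b'(v)-x\big)_+\d v=\sup_{v\in\Theta,\ v\leq\theta(\mu)}\Big\{\big(v-\theta(\mu)\big)x-b(v)+b\big(\theta(\mu)\big)\Big\}\,.
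\end{equation}
For $x\in I$ this is $\kl(x,\mu)\ind_{\{x\leq\mu\}}$.

\paragraph{Regret.}
Fix integers $T\geq K\geq 2$ and put $m=T/K$. Let $J\subseteq I$ be an interval of positive length that is bounded from below. We denote by $\cF$ the set of $K$-armed problems whose arms belong to the family and have means $\mu_a\in J$. With $\mus=\max_a\mu_a$, gaps $\Delta_a=\mus-\mu_a$, and $N_a(t)$ the number of draws of arm $a$ in the first $t$ rounds, the regret is $R_T=\sum_a\Delta_a\E[N_a(T)]$. Strategies may be randomized, and they may depend on $K$, $T$, $J$ and the family. We view the rewards of each arm as an i.i.d.\ sequence drawn in advance.

The minimax regret with a known best mean, and the \emph{price} of not knowing it, are
\[
\Rs(\mu)=\inf_{\text{strategies}}\ \sup_{\cF:\ \mus=\mu}R_T
\qquad\text{and}\qquad
\Pi_T=\inf_{\text{strategies}}\ \sup_{\cF}\ \frac{R_T}{\Rs(\mus)}\,.
\]
We leave out the trivial case $\mus=\min J$. The letters $c$ and $C$ denote positive numerical constants, which may change from line to line. They depend on nothing, and in particular not on the family.

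\paragraph{Tilting the best arm.}
Given $\mus$, let $\ths=\theta(\mus)$ and $S=\{s\geq0:\ \ths-s\in\theta(J)\}$. For a reward $X$ put $Y=\mus-X$, and let $F(s)=\E_{\ths}[e^{sY}]\geq 1$. The law $\nu_{\ths-s}$ has density $e^{sY}/F(s)$ with respect to $\nu_{\ths}$. Its gap and its squared Hellinger distance to $\nu_{\ths}$ are
\[
\Delta(s)=\frac{F'(s)}{F(s)}\qquad\text{and}\qquad h(s)=1-\frac{F(s/2)}{\sqrt{F(s)}}\,.
\]
The function $\Delta$ is increasing, and we write $z\mapsto s(z)$ for its inverse. Differentiation gives
\begin{equation}\label{eq:diff}
\frac{F''}{F}=\Delta'+\Delta^2\,,\qquad 0\leq h'(s)=\big(1-h(s)\big)\frac{\Delta(s)-\Delta(s/2)}{2}\leq\frac{\Delta(s)}{2}\,.
\end{equation}

\section{The Price of the Best Mean and the \alg{} Algorithm}\label{sec:results}
Let $\hmu_{a,n}$ be the average of the first $n$ rewards of arm $a$. The \alg{} algorithm draws every arm once, and afterwards draws an arm with the largest index. The index of an arm drawn $n$ times is
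\[
U_{a,n}=\sup\big\{\mu\in I:\ n\,\kl_+(\hmu_{a,n},\mu)\leq g(n)\big\}\,,\qquad g(n)=\log_+\!\Big(\frac mn\Big(1+\log_+^2\frac mn\Big)\Big)\,,
\]
where $\log_+=\max(\log,0)$ and $\sup\emptyset=\inf I$. This is the index of \citet{MG17}, written so as to make sense for every empirical mean. It does not depend on $J$. Note that $\log_+(m/n)\leq g(n)\leq2\log_+(m/n)$. Since $\kl_+(x,\cdot)$ is non-decreasing, and is either continuous or identically infinite, we have for $y\in I$
\begin{equation}\label{eq:index}
U_{a,n}\geq y\quad\Longleftrightarrow\quad n\,\kl_+(\hmu_{a,n},y)\leq g(n)\,.
\end{equation}

The first theorem identifies the benchmark. The next two show that the largest possible price is of order $\log(T/K)$, and the last one gives conditions under which the price is constant.

\begin{theorem}[Known best mean]\label{th:oracle}
For every exponential family, every $J$ and every $\mus\in J$,
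\[
\frac{\Psi}{5184}\leq\Rs(\mus)\leq170\,\Psi\,,\qquad\text{where}\quad\Psi=\sup_{\mu\in J,\ \mu<\mus}(\mus-\mu)\min\Big(T,\frac{K}{H^2(\mu,\mus)}\Big)\,.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
For $i\geq1$, let $p_i=2^{-i}$ and $\ell_i=2^{2^i}$, and let $\xi_i$ be independent Poisson variables with means $p_i/\ell_i$. Let $\rho$ be the law of $1-\sum_i\ell_i\xi_i$, and take $J=I=(0,1)$. For all $T\geq K\geq2$, there are two means $\mu',\mu''\in J$ such that every strategy satisfies
\[
\sup_{\cF:\ \mus=\mu'}R_T\geq c\log(T/K)\,\Rs(\mu')
\qquad\text{or}\qquad
\sup_{\cF:\ \mus=\mu''}R_T\geq c\,(T/K)^{1/100}\,\Rs(\mu'')\,.
\]
In particular, $\Pi_T\geq c\log(T/K)$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{th:log}
For every exponential family, every $J$ and every problem in $\cF$, the regret of \alg{} satisfies
\[
R_T\leq C\log(eT/K)\,\Rs(\mus)\,.
\]
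Moreover, $\limsup_{T}\E[N_a(T)]/\log T\leq1/\kl(\mu_a,\mus)$ for every suboptimal arm $a$.
\end{theorem}

\begin{theorem}[Constant price]\label{th:free}
For every exponential family, every $J$, every problem in $\cF$ and every $\mu_0\in J$ such that $\mu_0\leq\min_a\mu_a$ and $\mu_0<\mus$, the regret of \alg{} satisfies
\begin{equation}\label{eq:free}
R_T\leq C\Big(\Rs(\mus)+\frac{K\,V(\mu_0)}{\mus-\mu_0}\Big)\,.
\end{equation}
If the rewards are bounded from below and $J=I$, then $R_T\leq C\,\Rs(\mus)$ for every problem.
\end{theorem}

Theorem~\ref{th:lower} applies even to a player who knows that $\mus\in\{\mu',\mu''\}$. Its family has unbounded variance. If the model may depend on $K$ and $T$, the same lower bound holds with finitely supported rewards and a compact $J$, hence under the assumptions of \citet{MG17}; see the end of Section~\ref{sec:p2}.

Theorem~\ref{th:free} explains the form of the example. When $\{b<\infty\}$ is open, $I$ is the interior of the convex hull of the support \citep{BN78}. The price for $J=I$ is then a numerical constant. Also, with $z=\mus-\mu_0$ and $V_{\min}=\min_{[\mu_0,\mus]}V$, we have $2H^2(\mu_0,\mus)\leq\kl(\mu_0,\mus)\leq z^2/(2V_{\min})$, so that $\Psi\geq\min(Tz,KV_{\min}/z)$. Together with \eqref{eq:free} and $R_T\leq Tz$, this gives
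\[
R_T\leq C\,\frac{V(\mu_0)}{V_{\min}}\,\Rs(\mus)\,.
\]
The price thus stays bounded in $T$ for a fixed family and a fixed compact $J$. It is a numerical constant for every $J$ when $V$ is non-decreasing, as for Gaussian, Poisson or Gamma rewards.

For Bernoulli rewards, $H^2(\mus-z,\mus)\geq z^2/(8\mus)+z^2/\big(8(1-\mus+z)\big)$. Theorems~\ref{th:oracle} and~\ref{th:free} then give $R_T\leq C\big(\sqrt{\mus(1-\mus)KT}+K\big)$ for \alg{}, without the extra factors quoted in the introduction.

\section{Proof of Theorem~\ref{th:oracle}}\label{sec:p1}
The lower bound is the argument of \citet{ACFS02}, written with the Hellinger distance. For the upper bound, one might expect to need a test for each Hellinger scale, and to pay for their number. Lemma~\ref{lem:growth} shows that two tests suffice.

\paragraph{Step 1: Lower bound.}
Fix a strategy and $\mu<\mus$ in $J$. Write $H=H(\mu,\mus)$, and put $n=\lfloor1/(72H^2)\rfloor$ and $t=\min\big(T,\lfloor2K(n+1)/3\rfloor\big)$. Then $t\geq\min\big(T,K/(216H^2)\big)$.

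When all arms have mean $\mu$, some arm $a$ satisfies $\E[N_a(t)]\leq t/K$. The event $G=\{N_a(t)<3t/(2K)\}$ then has probability at least $1/3$. As $3t/(2K)\leq n+1$, it depends on arm $a$ only through its first $n$ rewards. Raising the mean of $a$ to $\mus$ changes the law of these rewards by at most $\sqrt{1-(1-H^2)^{2n}}\leq\sqrt{2nH^2}\leq1/6$ in total variation. In the new problem $\P(G)\geq1/6$, and on $G$ at least $t/4$ draws are suboptimal. Hence $R_T\geq(\mus-\mu)t/24$, which proves the lower bound.

\paragraph{Step 2: A strategy that knows $\mus$.}
Rescale the rewards so that $\Psi=K$. By definition of $\Psi$, we have $\Delta\leq\max(h,1/m)\leq 1$ on $S$. Let $\bar h=\sup_Sh$. If $\bar h\leq1/m$, every strategy has regret at most $K$. We therefore assume $\bar h>1/m$, so that $\Delta\leq\bar h$, and we choose $\bar s\in S$ with $h(\bar s)=\bar h/2$.

The strategy visits the arms in cyclic order. Let $Y_1,Y_2,\dots$ be the values of $Y$ observed during the current visit. The visit ends at the first $n$ such that
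\[
\prod_{i=1}^n\frac{e^{sY_i}}{F(s)}\geq4\qquad\text{for some }s\in\{\bar s,1/5\}\cap S\,.
\]
For an optimal arm these products are nonnegative martingales with mean one. A visit to it therefore ends with probability at most $1/2$, and at most two cycles are started on average. If $\tau_a$ is the length of a visit to arm $a$, it follows that $\E[N_a(T)]\leq2\E[\tau_a]$.

Let arm $a$ have parameter $\ths-s_a$, and let $s\leq s_a$ be one of the two tested values. Markov's inequality, applied to the inverse square root of the product, gives $\P(\tau_a>n)\leq2q^n$. Hence
\begin{equation}\label{eq:tau}
\E[\tau_a]\leq\frac{2}{1-q}\,,\qquad\text{where}\quad q=\frac{F(s_a-s/2)\sqrt{F(s)}}{F(s_a)}=\exp\Big(-\int_{s_a-s/2}^{s_a}\Delta+\frac12\int_0^s\Delta\Big)\,.
\end{equation}

\paragraph{Step 3: Arms with $s_a\geq\bar s$.}
Take $s=\bar s$. The number $q$ is non-increasing in $s_a$ and equals $1-h(\bar s)$ at $s_a=\bar s$. Thus $\Delta_a\E[\tau_a]\leq4$.

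\paragraph{Step 4: Arms with $s_a<\bar s$ and $\Delta_a\geq10/m$.}
There is a point $\sigma\geq\bar s$ in $S$ with $F''(\sigma)\leq3F'(\sigma)$. Otherwise, \eqref{eq:diff} would give $\Delta'\geq3\Delta-\Delta^2\geq2\Delta\geq4h'$ beyond $\bar s$, and then $\sup_S\Delta\geq4(\bar h-\bar h/2)>\bar h$.

Apply Lemma~\ref{lem:growth} with $M=1$ and this $\sigma$. By part~(i), $s_a>1$ and $\Delta\leq2/m$ on $[0,1/5]$. By part~(ii), $\Delta\geq\Delta_a/2$ on $[s_a-1/10,s_a]$. With $s=1/5$ in \eqref{eq:tau},
\[
\log q\leq-\frac{\Delta_a}{20}+\frac1{5m}\leq-\frac{3\Delta_a}{100}\,.
\]
Since $\Delta_a\leq1$, we get $1-q\geq\Delta_a/40$ and $\Delta_a\E[\tau_a]\leq80$.

\paragraph{Conclusion of the proof.}
The arms with $\Delta_a<10/m$ cost at most $10K$ together, and each other arm costs at most $160$. The regret is at most $170K=170\Psi$.

\section{Proof of Theorem~\ref{th:lower}}\label{sec:p2}
The family has $\Theta=(0,\infty)$ and
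\[
b(\theta)=\theta+\sum_{i\geq1}\frac{p_i}{\ell_i}\big(e^{-\theta\ell_i}-1\big)\,,\qquad b'(\theta)=1-\sum_{i\geq1}p_ie^{-\theta\ell_i}\,,
\]
so that $I=(0,1)$. Under $\nu_\theta$, the $\xi_i$ are independent Poisson variables with means $(p_i/\ell_i)e^{-\theta\ell_i}$. For each horizon we select an index $j$. The losses of size $\ell_j$ carry the signal, and those of size $\ell_{j+1}=\ell_j^2$ remain hidden.

\paragraph{Choice of the parameters.}
For bounded $m$, the claim follows from the definition of $\Rs$ by taking $c$ small. We thus assume that $m$ exceeds a large numerical constant. Choose $j$ with $\ell_j^{5/4}\leq m<\ell_j^{5/2}$, and write $\ell=\ell_j$ and $p=p_j=1/\log_2\ell$. Note that $\sum_{i\leq j}p_i\ell_i\leq2p\ell$ and $\sum_{i>j}p_i=p$. Define
\[
u=\Big(\frac{\ell}{pm}\Big)^{1/4},\qquad\eta=\frac{pu^2}{\ell}=\frac1{mu^2}\,,\qquad\theta_0=\frac1{\ell^{3}}\,,\quad\theta_1=\frac u\ell\,,\quad\theta_2=\frac{2u}\ell\,.
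\]
As $\ell$ is large,
\begin{equation}\label{eq:u}
\ell^{-3/8}\leq u\leq\ell^{-1/20}\leq m^{-1/50}\leq\frac14\,,\qquad e^{-u\ell/2}\leq u^2\,,\qquad\frac p{\ell^2}\leq\eta\,\ell^{-1/4}\,.
\end{equation}
The two means of the theorem are $\mu'=b'(\theta_1)$ and $\mu''=b'(\theta_2)$.

\paragraph{Step 1: Upper-bounding $\Rs$.}
Let $\ths\in\{\theta_1,\theta_2\}$ and $0<\theta<\ths$. Put $\mu=b'(\theta)$ and $x=(\ths-\theta)\ell\leq2u$. Splitting the series for $b'$ after the index $j$ gives
\[
\mus-\mu\leq2px+pe^{-\theta\ell^2}\,.
\]
For $H=H(\mu,\mus)$, keeping only the term $i=j$ gives
\[
-\log(1-H^2)=\frac12\sum_{i}\frac{p_i}{\ell_i}\big(e^{-\theta\ell_i/2}-e^{-\ths\ell_i/2}\big)^2\geq\frac{p}{2\ell}\,e^{-2u}\,\frac{x^2}4\geq\frac{px^2}{16\ell}\,,
\]
and so $H^2\geq px^2/(32\ell)$.

If $\theta\geq\theta_1/2$, then $e^{-\theta\ell^2}\leq u^2$ by \eqref{eq:u}. Using $\min(m,H^{-2})\leq\sqrt m/H$ and $\sqrt{pm\ell}=pmu^2$, we obtain
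\[
(\mus-\mu)\min(m,H^{-2})\leq2\sqrt{32\,pm\ell}+pmu^2\leq13\,pmu^2\,.
\]
If $\theta<\theta_1/2$, then $x\geq u/2$, so that $H^{-2}\leq128/\eta=128\,mu^2$, while $\mus-\mu\leq2p$. In all, $\Psi\leq256\,Tpu^2$, and Theorem~\ref{th:oracle} yields
\begin{equation}\label{eq:oracle_ex}
\max\big(\Rs(\mu'),\Rs(\mu'')\big)\leq C\,Tpu^2\,.
\end{equation}

\paragraph{Step 2: Removing the hidden losses.}
Let $\widetilde\nu$ be the law of $1-\sum_{i\leq j}\ell_i\xi_i$ when the $\xi_i$ are drawn with parameter $\theta_0$. Its total variation distance to $\nu_{\theta_0}$ is at most $\sum_{i>j}p_i/\ell_i\leq p/\ell^2$.

For $y\geq 0$, the divergence of the Poisson law with mean $\lambda$ from that with mean $\lambda e^{-y}$ is $\lambda(y-1+e^{-y})\leq\lambda y^2/2$. The divergence of the point mass at $0$ from the Poisson law with mean $\lambda$ is $\lambda$. By data processing,
\begin{equation}\label{eq:KLtilde}
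\KL(\widetilde\nu,\nu_{\theta_2})\leq\frac{\theta_2^2}{2}\sum_{i\leq j}p_i\ell_i+\frac p{\ell^2}\leq5\eta\,.
\end{equation}

\paragraph{Step 3: A problem with best mean $\mu'$.}
Fix a strategy. Give the parameter $\theta_1$ to arm~$1$ and $\theta_0$ to all other arms. The term $i=j+1$ of the series shows that their gap is at least $(p/2)(e^{-1/\ell}-e^{-u\ell})\geq p/4$. Let
\[
n=\Big\lfloor\frac{\log(1/u)}{20\eta}\Big\rfloor\,,\qquad\text{so that}\quad\frac{\log(1/u)}{40\eta}\leq n\leq\frac m2\quad\text{and}\quad\frac{np}{\ell^2}\leq\frac14\,.
\]
If $\sum_{a\geq2}\E[N_a(T)]\geq(K-1)n/8$, the regret on this problem satisfies
\begin{equation}\label{eq:first}
R_T\geq\frac{pKn}{64}\geq\frac{\log(1/u)}{2560}\,Tpu^2\,.
\end{equation}

\paragraph{Step 4: A problem with best mean $\mu''$.}
Suppose now that $\sum_{a\geq2}\E[N_a(T)]<(K-1)n/8$, and choose $a\geq2$ with $\E[N_a(T)]\leq n/8$. Consider the event
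\[
G=\big\{N_a(T)\leq n\ \text{ and }\ N_1(T)\geq T/2\big\}\,.
\]
By Markov's inequality, its probability in the problem of Step~3 is at least $1-1/8-n/(4m)\geq3/4$. It depends on arm $a$ only through its first $n$ rewards. If the law of arm $a$ is replaced by $\widetilde\nu$, the probability of $G$ is therefore at least $3/4-np/\ell^2\geq1/2$.

Let $q$ be the probability of $G$ when the law of arm $a$ is replaced by $\nu_{\theta_2}$ instead. Data processing and \eqref{eq:KLtilde} give $5n\eta\geq\frac12\log(1/q)-\log2$, that is, $q\geq e^{-10n\eta}/4\geq\sqrt u/4$. In this last problem the best mean is $\mu''$, and the gap of arm~$1$ is at least $p(e^{-u}-e^{-2u})\geq pu/2$. Its regret thus satisfies
\begin{equation}\label{eq:second}
R_T\geq\frac{pu}2\cdot\frac T2\cdot\frac{\sqrt u}4=\frac{u^{-1/2}}{16}\,Tpu^2\,.
\end{equation}

\paragraph{Conclusion of the proof.}
Every strategy satisfies \eqref{eq:first} or \eqref{eq:second}. The theorem follows from \eqref{eq:oracle_ex} and $1/u\geq m^{1/50}$.

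\paragraph{Finitely supported rewards.}
Keep $K$ and $T$ fixed. Restrict $\rho$ to $[-N,1]$, and let $J$ be the set of means of the parameters $\theta\in[\theta_0,\theta_2]$. As $N\to\infty$, the laws converge in total variation to the $\nu_\theta$ and their means converge, uniformly on $[\theta_0,\theta_2]$. Regrets then converge uniformly over all strategies and all parameters in this interval. For large $N$, the bound \eqref{eq:oracle_ex} and the alternative between \eqref{eq:first} and \eqref{eq:second} hold in the truncated family up to a factor~$2$.

\section{Proof of Theorem~\ref{th:log}}\label{sec:p3}
In the absence of a Pinsker inequality, we group the arms by their Hellinger distance to an optimal arm $a^\star$.

\paragraph{Decomposition of the regret.}
Let $\cA$ be a set of arms with gaps at most $z$, and let $w,y$ satisfy $\mu_a<w<y<\mus$ for all $a\in\cA$. With $E_y=\{\exists n\geq1,\ U_{a^\star,n}<y\}$,
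\begin{equation}\label{eq:decomp}
\sum_{a\in\cA}\Delta_a\E[N_a(T)]\leq\underbrace{Tz\,\P(E_y)}_{A}+\underbrace{\sum_{a\in\cA}\Delta_a\E\big[N_a(T)\ind_{E_y^c}\big]}_{B}\,.
\end{equation}

\paragraph{Step 1: Upper-bounding $A$.}
Write $\hmu_n=\hmu_{a^\star,n}$. On $E_y$, by \eqref{eq:index}, some $n$ satisfies $n\,\kl_+(\hmu_n,y)>g(n)$, and in particular $\hmu_n<y$. For this $n$, Equation~\eqref{eq:klplus} gives
\begin{equation}\label{eq:split}
n\,\kl_+(\hmu_n,\mus)=n\,\kl_+(\hmu_n,y)+\Lambda_n>g(n)+\Lambda_n\,,
\end{equation}
where
\begin{equation}\label{eq:Lambda}
\Lambda_n=n\int_{\theta(y)}^{\ths}\big(b'(v)-\hmu_n\big)\d v=n\,\kl(y,\mus)+n\big(\ths-\theta(y)\big)(y-\hmu_n)\,.
\end{equation}
Here $\Lambda_n\geq n\,\kl(y,\mus)$, so Lemma~\ref{lem:dev} yields
\begin{equation}\label{eq:A}
\P(E_y)\leq\frac{C}{m\,\kl(y,\mus)}\,.
\end{equation}

\paragraph{Step 2: Upper-bounding $B$.}
Let $n_0\geq0$ be any real number such that $n\,\kl(w,y)>g(n)$ for all integers $n>n_0$. Outside $E_y$, an arm $a$ that has been drawn $n\geq1$ times is drawn again only if $U_{a,n}\geq y$. For $n>n_0$, this requires $\hmu_{a,n}>w$. By the Chernoff bound,
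\begin{equation}\label{eq:B}
\E\big[N_a(T)\ind_{E_y^c}\big]\leq1+n_0+\sum_{n\geq1}e^{-n\,\kl(w,\mu_a)}\leq1+n_0+\frac1{\kl(w,\mu_a)}\,.
\end{equation}
In this section we take $n_0=g(1)/\kl(w,y)$.

\paragraph{Conclusion of the proof.}
Rescale the rewards so that $\Psi=K$; the draws of the algorithm are unaffected. Then $\Delta_a\leq\max\big(H^2(\mu_a,\mus),1/m\big)\leq1$. The arms with $H^2(\mu_a,\mus)<1/m$ cost at most $K$ together. The others fall into at most $1+\log_4m$ groups
\[
\cA=\big\{a:\ r\leq H(\mu_a,\mus)<2r\big\}\,,\qquad r=2^i/\sqrt m\,,\quad i\geq 0\,.
\]
The gaps in such a group are at most $z=4r^2$. If it is non-empty, the continuity and monotonicity of $h$ provide admissible levels $w,y$ with $H(y,\mus)=r/3$ and $H(w,\mus)=2r/3$. By the triangle inequality and $\kl\geq2H^2$, each of $\kl(y,\mus)$, $\kl(w,y)$ and $\kl(w,\mu_a)$ is at least $2r^2/9$. Inequalities \eqref{eq:A} and \eqref{eq:B} give $A\leq CK$ and $B\leq|\cA|\big(19+18g(1)\big)$.

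Summing over the groups, $R_T\leq C\Psi\log(em)$, and Theorem~\ref{th:oracle} gives the first claim. For the second, the same inequalities show that for all $\mu_a<w<y<\mus$,
\[
\E[N_a(T)]\leq1+\frac{g(1)}{\kl(w,y)}+\frac1{\kl(w,\mu_a)}+\frac{CK}{\kl(y,\mus)}\,.
\]
Divide by $\log T\sim g(1)$ and let $T\to\infty$, and then let $w\downarrow\mu_a$ and $y\uparrow\mus$.

\section{Proof of Theorem~\ref{th:free}}\label{sec:p4}
The previous proof loses a logarithm twice: in the number of groups for $A$, and through $g(1)$ for $B$. We remove the second loss by moving the level $y$ further from the group. We remove the first by using the last term of \eqref{eq:Lambda}, which was dropped above.

\paragraph{Decomposition of the regret.}
Let $\sigma=\ths-\theta(\mu_0)$ and $M=\max\big(\Psi/K,\ V(\mu_0)/(\mus-\mu_0)\big)$. Since $\mus-\mu_0\leq\Psi/K$, Equation~\eqref{eq:diff} gives
\[
\frac{F''(\sigma)}{F'(\sigma)}=\frac{V(\mu_0)}{\mus-\mu_0}+\mus-\mu_0\leq2M\,.
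\]
Rescale the rewards so that $10M=1$. By Theorem~\ref{th:oracle}, Inequality~\eqref{eq:free} will follow from $R_T\leq CK$.

Put $z_i=2^i/m$ for $i\geq 0$, and $s_i=s(z_i)$ as long as $z_i\leq\mus-\mu_0$. By Lemma~\ref{lem:growth}(ii),
\begin{equation}\label{eq:steps}
s_i-s_{i-1}\geq1\quad\text{for } i\geq 1\,,\qquad\text{and hence}\quad s_i\geq i\,.
\end{equation}
The arms with $\Delta_a<z_6$ cost at most $64K$ together. The others belong to the groups $\cA_k=\{a:\ z_{3k+3}\leq\Delta_a<z_{3k+6}\}$, $k\geq1$. To each non-empty group we apply \eqref{eq:decomp}, with $z=z_{3k+6}=64\cdot8^k/m$ and
\[
w=\mus-z_{3k+1}\,,\qquad x=\mus-z_{3k}\,,\qquad\theta(y)=\theta(x)+k\,.
\]
By \eqref{eq:steps}, $\ths-\theta(y)=s_{3k}-k\geq s_{2k}\geq2k$. In particular, $w<x<y\leq\mus-z_{2k}$.

\paragraph{Step 1: Upper-bounding $A$.}
On $E_y$, take $n$ as in \eqref{eq:split}. We distinguish two cases.

\smallskip\noindent\textbf{Step 1.1: The case $\hmu_n\leq x$.}
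The integrand in \eqref{eq:Lambda} is nonnegative, and it is at least $z_{3k}-z_{2k}\geq z_{3k}/2$ on $[\ths-s_{2k},\ths]$. Hence $\Lambda_n\geq nk8^k/m$. By \eqref{eq:split} and Lemma~\ref{lem:dev}, this case has probability at most $C/(k^28^k)$.

\smallskip\noindent\textbf{Step 1.2: The case $x<\hmu_n<y$.}
Now $\theta(y)-\theta(\hmu_n)\leq k$, so that $g(n)<n\,\kl(\hmu_n,y)\leq nk(y-\hmu_n)$. Put $D=\kl(y,\mus)$. From \eqref{eq:Lambda} and $\ths-\theta(y)\geq2k$ we obtain
\[
\Lambda_n\geq nD+2g(n)\geq nD+2\log(m/n)\geq2\log(mD)\,,
\]
where the last step uses $t\geq2\log t$ at $t=nD$. Integrating $b'-y$ over $[\ths-s_{2k-1},\ths]$ shows that
\[
D\geq(z_{2k}-z_{2k-1})\,s_{2k-1}\geq\frac{k4^k}{2m}\,.
\]
The sequence $e^{\Lambda_n}$ is the likelihood ratio of $\nu_{\theta(y)}$ to $\nu_{\ths}$, a nonnegative martingale with mean one. This case therefore has probability at most $(mD)^{-2}\leq4/(k^216^k)$.

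\smallskip
The two cases together give $A\leq CK/k^2$.

\paragraph{Step 2: Upper-bounding $B$.}
Integrating $b'-w$ over $[\theta(x),\theta(y)]$ gives $\kl(w,y)\geq k8^k/m$. For $n>n_0:=5m/8^k$, it follows that
\[
n\,\kl(w,y)>5k>2\log(8^k)\geq g(n)\,.
\]
For $a\in\cA_k$, integrating $w-b'$ over $[\ths-s_{3k+3},\ths-s_{3k+2}]$ gives $\kl(w,\mu_a)\geq z_{3k+2}-z_{3k+1}=2\cdot8^k/m$. By \eqref{eq:B} and $\Delta_a\leq1$,
\[
B\leq|\cA_k|\Big(1+\frac{64\cdot8^k}{m}\cdot\frac{11\,m}{2\cdot8^k}\Big)=353\,|\cA_k|\,.
\]

\paragraph{Conclusion of the proof.}
Summing over $k$ gives $R_T\leq64K+CK\sum_kk^{-2}+353K$, which proves \eqref{eq:free}.

Suppose finally that $J=I$ and that the rewards are bounded from below. After a translation, the support of $\rho$ has minimum $0$. For $\varepsilon>0$ and $s>0$,
\[
\E_{\ths-s}[X^2]\leq\varepsilon^2+e^{-s\varepsilon/2}\,\frac{\E_{\ths}[X^2]}{\P_{\ths}(X\leq\varepsilon/2)}\,.
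\]
Thus $V(\mu_0)\to0$ as $\mu_0\downarrow\inf I$, and the last term of \eqref{eq:free} vanishes in the limit.

\section{Conclusion and Perspectives}\label{sec:conclusion}
Over all exponential families, the largest price of not knowing the best mean is of order $\log(T/K)$, and \alg{} never pays more. For rewards bounded from below and unrestricted means, no worst-case bound depending on $\mus$, $K$ and $T$ can improve on the regret of \alg{} by more than a numerical factor.

We have not optimized the constants, and we have not shown that \alg{} attains the order of $\Pi_T$ in each individual model. A further question concerns the $\log^2$ term in $g$, which \citet{MG17} suggest might be removable. It is what makes the terms $A$ summable in Section~\ref{sec:p4}, and we do not know whether Theorem~\ref{th:free} holds without it. The case of an unknown horizon is also left open.

\appendix
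\section{Some Technical Lemmas}\label{app}

\begin{lemma}[Growth of the gap]\label{lem:growth}
Let $M\geq\Psi/K$.
\begin{enumerate}
\item[(i)] If $s\in S$ and $s\leq1/M$, then $\Delta(s)\leq2M/m$.
\item[(ii)] If $\sigma\in S$ satisfies $F''(\sigma)\leq3MF'(\sigma)$, then
\[
s(z)-s(z/2)\geq\frac1{10M}\qquad\text{whenever}\quad\frac{10M}m\leq z\leq\Delta(\sigma)\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $M=1$. Then $\Delta\leq\max(h,1/m)\leq1$ on $S$. By \eqref{eq:diff}, $h'\leq(h+1/m)/2$. As $h(0)=0$, this gives $\Delta(s)\leq h(s)+1/m\leq e^{s/2}/m$, which implies (i).

For (ii), let $Q=F''-3F'$. The function
\[
e^{-3s}Q'(s)=\E_{\ths}\big[Y^2(Y-3)e^{s(Y-3)}\big]
\]
is non-decreasing. Hence $Q'$ can change sign only from negative to positive, and the maximum of $Q$ on any segment is attained at an endpoint.

Let $z$ be as in the statement. By (i), $1<s(z/2)<s(z)\leq\sigma$. Since $F'(0)=0$, the mean value theorem gives $t\in(0,1)$ with
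\[
Q(t)\leq F''(t)=F'(1)=\Delta(1)F(1)\leq\frac{e^{1/2}}m\cdot e\leq\frac5m\,.
\]
As $Q(\sigma)\leq0$, we get $Q\leq5/m$ on $[t,\sigma]$. Dividing by $F\geq1$ yields $\Delta'\leq3\Delta+5/m$ there. On $[s(z/2),s(z)]$ we have $\Delta\geq5/m$, and so $\Delta'\leq4\Delta$. This interval therefore has length at least $(\log2)/4\geq1/10$.
\end{proof}

The second lemma is a variant of the peeling bound of \citet{MG17}. It needs no assumption on the variance and retains an extra logarithmic factor in the denominator.

\begin{lemma}[Deviation inequality]\label{lem:dev}
Let $\hmu_n$ be the average of the first $n$ terms of an i.i.d.\ sequence with law $\nu_{\theta(\mu)}$. For every $x>0$,
\[
\P\Big(\exists n\geq1,\ \ n\,\kl_+(\hmu_n,\mu)>g(n)+\frac{nx}m\Big)\leq\frac{C}{x\log(e+x)}\,.
\]
\end{lemma}
\begin{proof}
We first check that the usual maximal inequality holds with definition \eqref{eq:klplus}: for all reals $N,\gamma>0$,
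\begin{equation}\label{eq:max}
\P\big(\exists n\geq N,\ \kl_+(\hmu_n,\mu)>\gamma\big)\leq e^{-N\gamma}\,.
\end{equation}
For $v<\theta(\mu)$, let $f_v$ be the decreasing affine function inside the supremum in \eqref{eq:klplus}. The sequence $e^{nf_v(\hmu_n)}$ is a martingale with mean one, so $\P(\exists n\geq N,\ f_v(\hmu_n)>\gamma)\leq e^{-N\gamma}$. The sets $\{f_v>\gamma\}$ are nested half-lines whose union is $\{\kl_+(\cdot,\mu)>\gamma\}$. Monotone convergence gives \eqref{eq:max}.

We may assume $x\geq e$. By \eqref{eq:max}, the values $n\geq m$ contribute at most $e^{-x}$. For the others, use the grid $n_i=me^{-\sqrt i}$, $i\geq0$, on which $g(n_i)=\sqrt i+\log(1+i)\leq2\sqrt i$. For $i\geq1$,
\[
\frac{n_i}{n_{i-1}}\,g(n_{i-1})\geq g(n_{i-1})-\big(\sqrt i-\sqrt{i-1}\big)\,2\sqrt{i-1}\geq g(n_{i-1})-1\geq\sqrt i+\log i-2\,.
\]
The function $g(n)/n$ is non-increasing. By \eqref{eq:max} with $N=n_i$, the values $n\in[n_i,n_{i-1}]$ thus contribute at most $(e^2/i)\exp\big(-\sqrt i-xe^{-\sqrt i}\big)$. Grouping the indices $k^2\leq i<(k+1)^2$, the probability in the lemma is at most
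\[
e^{-x}+3e^2\sum_{k\geq1}\frac{e^{-k}}k\,e^{-y_k}\,,\qquad y_k=xe^{-k-1}\,.
\]
The terms with $k\leq(\log x)/2$ sum to at most $e^{-\sqrt x/e}$. The others sum to at most $\frac{2e}{x\log x}\sum_ky_ke^{-y_k}$. This last series is bounded by a numerical constant, because $(y_k)$ is geometric with ratio $1/e$.
\end{proof}

\end{document}
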